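# ONLINE CONVEX OPTIMISATION WITH UNKNOWN DYNAMICS AND LIMITED MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic regret bounds often assume that the learner knows a non-expansive matrix which the comparators follow up to a total deviation $P$. We determine the memory needed to drop this assumption, for Lipschitz convex costs on the Euclidean unit ball in dimension $d\ge2$. Suppose the learner keeps $S$ bits between rounds. If each cost may be chosen after the action, the minimax regret is $\min\{T,\sqrt{T(d+P)}+dT/\sqrt S\}$ up to logarithms. If the costs are fixed in advance and the learner may randomise, it is $\sqrt{T(1+P)}+T^{3/4}S^{-1/4}$ up to logarithms, for $d\in\{2,3\}$, $P\le T$ and $\mathrm{polylog}\,T\le S\le T$. The upper bounds extend to Lipschitz perturbed constraints with a known Slater margin and comparators feasible in each round, with no long-term violation after a constant number of rounds.

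# Dynamic Regret with limited memory

## 1 Introduction

In online convex optimisation an agent picks $x_t$ from a convex set $C\subset\mathbb R^d$ and only then learns the cost $f_t$. Its dynamic regret against comparators $z=(z_1,\dots,z_T)\in C^T$ is

$$R(T)=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(z_t).$$

Mittal [1] studies this quantity under the perturbed constraints of [2]. As in [3], the comparators are measured by their deviation from a non-expansive matrix $A$ given to every agent in advance, with $A=I$ as the default. That default gives nothing against a comparator that rotates steadily. We therefore use the best matrix in hindsight:

$$P(z)=\min_{\|A\|\le1}\sum_{t=1}^{T-1}\|z_{t+1}-Az_t\|.$$

The algorithms of [1–3] store only a few vectors. We ask whether an algorithm can stay this small when it is not told $A$.

An algorithm has *memory $S$* if everything it carries from one round to the next fits in $S$ bits. An adversary is *adaptive* if, as in [2], it may choose $f_t$ after seeing $x_t$. Throughout, $c$ and $c'$ are positive absolute constants.

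**Theorem 1.** *Let $d,T\ge2$ and $S\ge1$, and take the assumptions of Section 2.*

*(a) There is a deterministic algorithm with memory $S$, using one subgradient per round, such that for all costs and all $z\in C^T$,*

$$\boxed{R(T)\le c\,\ln^{5/2}(dT)\Big(\sqrt{T(d+P(z))}+\frac{dT}{\sqrt S}\Big)}$$

*(b) Let $C$ be the unit ball and $P\ge0$. For every randomised algorithm with memory $S$, an adaptive adversary with linear costs forces*

$$\boxed{\mathbb E\max_{z:\,P(z)\le P}R(T)\ge c'\min\Big\{T,\ \sqrt{T(d+P)}+\frac{dT}{\sqrt S}\Big\}}$$

*If the algorithm is deterministic, these costs can be fixed in advance.*

Thus a small average regret $\epsilon$ requires order $d^2/\epsilon^2$ bits, however long the horizon. When $T$ is much larger than $d$, regret of order $\sqrt{dT}$ at $P=0$ requires order $dT$ bits. Up to a logarithm, this is the size of the whole gradient history. In contrast, when $A$ is known, $O(\log T)$ stored vectors give regret $O(\sqrt{T(1+P)})$ [5].

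Our comparators are arbitrary sequences. The upper bounds therefore cover the per-round minimisers used in [1], while the lower bounds use other comparators.

The closest earlier work is that of Hall and Willett [4]. They handle unknown dynamics by running one learner for each point of a grid, and observe that the grid trades regret against computation. For $d\times d$ matrices and $\sqrt T$ regret, it has $T^{\Theta(d^2)}$ points. Dictionary and kernel methods [6, 7] take the representation of the comparators as an input, and [7] notes that its memory generally grows linearly in time. The method of [8] learns a linear system with few parameters, but it observes the outputs it has to predict, whereas we observe only costs. Memory–regret trade-offs are known for prediction with expert advice [9–11]. Those lower bounds assign a separate loss to each expert, while here all candidate dynamics are scored by a single cost on $\mathbb R^d$. We know of no earlier memory lower bound for unknown dynamics.

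The second part of the paper treats randomised algorithms against costs fixed in advance. The third adds perturbed constraints and networks.

## 2 Assumptions

Vector norms are Euclidean, and $\|\cdot\|$ on matrices is the operator norm.

**Bounded set** $C$ is a non-empty closed convex subset of the unit ball.

**Bounded subgradients** Each $f_t$ is convex, with a subgradient $f_t'(x)$ of norm at most 1 at every $x\in C$. One round therefore contributes at most 2 to the regret.

**Memory** The algorithm has a state in $\{0,1\}^S$. The action is a function of the state, and the next state is a function of the state and $f_t$. Both functions may depend on $t,T,C$ and on private coins. Computation inside a round is not charged. In the lower bounds, the coins may be re-read for free.

## 3 Lemmas and Proofs

### 3.1 Lemma 1

We use the reduction of [12] to unconstrained linear costs, with a rounding step added. Given $u_t\in\mathbb R^d$, play its projection $x_t$ onto $C$. Let $\nu_t$ be the unit vector along $u_t-x_t$, or zero if $u_t=x_t$, and put $h_t^0=(f_t'(x_t)+\nu_t)/3$. Round each coordinate of $h_t^0$ to a multiple of $1/(3dT)$, upwards if that coordinate of $u_t$ is positive and downwards otherwise. Call the result $h_t$.

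*Then $\|h_t\|\le1$, the vector $h_t$ takes $q=d\lceil\log_2(6dT+1)\rceil$ bits, and for all $z_t\in C$,*

$$f_t(x_t)-f_t(z_t)\le3\langle h_t,u_t-z_t\rangle+1/T.\tag{1}$$

**Proof:**

The projection property gives $\langle\nu_t,u_t-z_t\rangle\ge\|u_t-x_t\|$. Hence

$$f_t(x_t)-f_t(z_t)\le\langle f_t'(x_t),u_t-z_t\rangle+\|u_t-x_t\|\le3\langle h^0_t,u_t-z_t\rangle.$$

The rounding satisfies $\langle h_t-h_t^0,u_t\rangle\ge0$ and $\|h_t-h_t^0\|\le1/(3T)$, which gives the claims. ∎

To round up a horizon, we append dummy rounds with $f_t=0$, $h_t=0$ and $z_{t+1}=Az_t$. They change neither the regret nor the deviation, and (1) still holds in them.

### 3.2 Lemma 2

This is the matrix exponential update with a second-order correction, as in [13].

*Let $H_1,H_2,\dots$ be finitely many Hermitian matrices of order $n$ with $\|H_t\|\le1$. For $0<\rho\le1/2$ and $\varepsilon>0$, put*

$$X_t=\varepsilon\exp\Big(-\sum_{s<t}(\rho H_s+\rho^2H_s^2)\Big).$$

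*Then every $U\succeq0$ with trace $\tau$ satisfies*

$$\sum_t\operatorname{tr}H_t(X_t-U)\le\frac{\varepsilon n+\tau\ln(\tau/\varepsilon)}{\rho}+\rho\sum_t\operatorname{tr}UH_t^2.\tag{2}$$

**Proof:**

We have $e^{-y-y^2}\le1-y$ for $|y|\le1/2$. With the Golden–Thompson inequality $\operatorname{tr}e^{B+D}\le\operatorname{tr}e^Be^D$, this gives $\operatorname{tr}X_{t+1}\le\operatorname{tr}X_t-\rho\operatorname{tr}H_tX_t$.

Let $\mu$ be the largest eigenvalue of $-\sum_t(\rho H_t+\rho^2H_t^2)$. Summing over $t$ gives $\rho\sum_t\operatorname{tr}H_tX_t\le\varepsilon n-\varepsilon e^\mu$. Also,

$$-\sum_t\operatorname{tr}U(\rho H_t+\rho^2H_t^2)\le\tau\mu\le\varepsilon e^\mu+\tau\ln(\tau/\varepsilon).$$

Add the two inequalities and divide by $\rho$. ∎

### 3.3 Lemma 3

We write the comparator as a convolution of two sequences with small sums of squares. Splitting the powers of $A$ in this way follows Peller [15], and the estimate is Hedberg's argument [16].

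Let $a_i=4^{-i}\binom{2i}{i}$ be the Taylor coefficients of $(1-y)^{-1/2}$. They satisfy

$$\sum_{i+j=n}a_ia_j=1,\qquad a_i\le(i+1)^{-1/2},\qquad a_{n-1}-a_n=\frac{a_{n-1}}{2n}\le\tfrac12n^{-3/2}.$$

*Let $z_0,\dots,z_{L-1}$ lie in the unit ball, let $\|A\|\le1$, and put $p=\sum_{t=1}^{L-1}\|z_t-Az_{t-1}\|$. There are vectors $w_0,\dots,w_{L-1}$ with*

$$z_t=\sum_{i=0}^ta_iA^iw_{t-i},\qquad\sum_t\|w_t\|^2\le13(1+p)(1+\ln L).\tag{3}$$

**Proof:**

Set $z_t=0$ for $t<0$. Define $v_t=z_t-Az_{t-1}$ and $w_t=\sum_{i\ge0}a_iA^iv_{t-i}$. Then

$$\sum_ia_iA^iw_{t-i}=\sum_nA^nv_{t-n}=z_t.$$

Put $\mu_t=\sum_{i\ge0}\|v_{t-i}\|/(i+1)$. The partial sum $\sum_{i<n}A^iv_{t-i}=z_t-A^nz_{t-n}$ has norm at most $\min\{2,n\mu_t\}$. Summing by parts and splitting at $n=2/\mu_t$,

$$\|w_t\|\le\tfrac12\sum_{n\ge1}n^{-3/2}\min\{2,n\mu_t\}\le\sqrt{2\mu_t}+3\sqrt{\mu_t/2}.$$

So $\|w_t\|^2\le13\mu_t$. Finally, $\sum_t\mu_t\le(1+p)(1+\ln L)$. ∎

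### 3.4 Lemma 4

The algorithm works in epochs of $N\le T$ rounds, where $N$ is a power of two. Number the rounds of an epoch from 0.

For each $L\in\{1,2,4,\dots,N\}$, write $t=jL+i$ with $0\le i<L$. Let $e_j$ be the $j$-th basis vector of $\mathbb R^{N/L}$, and let $\omega=e^{\pi\sqrt{-1}/L}$. For $0\le k<2L$, define

$$H_t^{L,k}=\begin{pmatrix}0&\omega^{-ki}h_te_j^\top\\ \omega^{ki}e_jh_t^\top&0\end{pmatrix}.$$

Lifting a product of two unknown factors to a positive semidefinite matrix, as we do below, comes from online matrix prediction [14].

**Algorithm 1: Tracking unknown dynamics from a stored epoch**

**State:** the vectors $h_s$ of the current epoch, erased every $N$ rounds.

**for** $t=0,\dots,N-1$ **do**

1. For all $L$ and $k$, compute $X_t^{L,k}$ from $(H_s^{L,k})_{s<t}$ as in Lemma 2, with $\rho=1/(2\sqrt L)$ and $\varepsilon=1/(dN^3)$. Let $F_t^{L,k}$ be its upper right $d\times(N/L)$ block.
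2. $u_t\leftarrow\sum_{L,k}2\operatorname{Re}\big(\omega^{ki}F_t^{L,k}e_j\big)$.
3. Play $x_t$ and store $h_t$ as in Lemma 1.

*Let $\|A\|\le1$, and let $p$ be the sum of $\|z_{t+1}-Az_t\|$ inside an epoch. The regret in that epoch is at most*

$$c\,\ln^2(dT)\sqrt{N(d+p)}.\tag{4}$$

**Proof:**

If $d+p>N$, the bound is trivial. Otherwise choose the scale $L$ with $L\le N/(d+p)<2L$, and put $\lambda=1+\ln N$.

Apply Lemma 3 to each block $j$ of $L$ rounds. This gives vectors $w_{j,i}$ with

$$E:=\sum_{j,i}\|w_{j,i}\|^2\le13\lambda(N/L+p)\le39\lambda(d+p).$$

Define matrices $\Gamma_k$, $W_k$ and $U_k\succeq0$ by

$$\Gamma_k=\frac1{\sqrt{2L}}\sum_{i<L}\omega^{-ki}a_iA^i,\qquad W_ke_j=\frac1{\sqrt{2L}}\sum_{i<L}\omega^{-ki}w_{j,i},\qquad U_k=\frac12\begin{pmatrix}\Gamma_k\\W_k^*\end{pmatrix}\begin{pmatrix}\Gamma_k\\W_k^*\end{pmatrix}^{*}.$$

Two indices below $L$ sum to less than $2L$, so Fourier inversion and (3) give $\sum_k\omega^{ki}\Gamma_kW_ke_j=z_{jL+i}$. Therefore

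$$\sum_k\operatorname{tr}H_t^{L,k}U_k=\langle h_t,z_t\rangle,\qquad\text{while}\qquad\sum_{L',k}\operatorname{tr}H_t^{L',k}X_t^{L',k}=\langle h_t,u_t\rangle.$$Parseval's identity gives

$$\sum_k\Gamma_k\Gamma_k^*=\sum_{i<L}a_i^2A^i(A^i)^\top\preceq\lambda I,\qquad\sum_k\|W_ke_j\|^2=\sum_i\|w_{j,i}\|^2.$$

Since $(H_t^{L,k})^2=\operatorname{diag}(h_th_t^\top,\|h_t\|^2e_je_j^\top)$, it follows that

$$\sum_k\operatorname{tr}U_k\le\frac{\lambda d+E}2\le20\lambda(d+p),\qquad\sum_{t,k}\operatorname{tr}U_k(H_t^{L,k})^2\le\frac{\lambda N+LE}2\le20\lambda N.$$

At each scale, apply Lemma 2 to the direct sum over $k$, which has order at most $4dN$. Use $U=\bigoplus_kU_k$ at scale $L$ and $U=0$ at the others. The terms $\varepsilon n/\rho$ sum to $O(1)$, so

$$\sum_t\langle h_t,u_t-z_t\rangle=O\big(\lambda\sqrt L\,(d+p)\ln(dT)+\lambda N/\sqrt L\big).$$

The choice of $L$ and (1) give (4). ∎

### 3.5 Lemma 5

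For the lower bound, the adversary replays a random table that is too large to store. It charges the learner only where the learner's signs disagree with the table. These mistakes accumulate over the replays, and some rotation is correlated with their sum.

*Let $C$ be the unit ball, let $d$ be even, and let $N\le T$ be a multiple of $d$. Suppose that $2S\le dN$ or $N>T/2$. Against any algorithm with memory $S$, an adaptive adversary with linear costs forces*

$$\mathbb E\max_{z:\,P(z)=0}R(T)\ge\frac T{600}\sqrt{\frac dN}.\tag{5}$$

**Proof:**

Draw $Y\in\{\pm1\}^{d\times N}$ uniformly. Call its columns $y_1,\dots,y_N$, and extend them by $y_{t+N}=-y_t$. Let $J=\lfloor T/N\rfloor$. In each round $t\le JN$, after seeing $x_t$, set

$$\delta_{t,a}=\mathbf 1\{y_{t,a}x_{t,a}\le0\},\qquad f_t(x)=-\frac1{\sqrt d}\sum_{a=1}^d\delta_{t,a}\,y_{t,a}\,x_a.$$

Later costs are zero. The gradients have norm at most 1, and $f_t(x_t)\ge0$ in every round. Let $\mu\in[0,1]$ be the average of all the $\delta_{t,a}$.

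(a) *The learner makes many mistakes.* Fix its coins and one of the $J$ periods. Let $M$ be its state at the start of that period. Each action in the period is determined by $M$ and the earlier columns of $Y$, because these determine the earlier costs in the period.

Read the sign of $x_{t,a}$ as a guess of $y_{t,a}$, counting zero as positive. A wrong guess implies $\delta_{t,a}=1$. Let $\bar e$ be the average error probability of the $dN$ guesses, and let $H_2$ be the binary entropy function. The chain rule, Fano's inequality and concavity give

$$H(Y\mid M)\le\sum_{i,a}H(y_{i,a}\mid M,y_1,\dots,y_{i-1})\le dN\,H_2(\bar e).$$

If $2S\le dN$, the left side is at least $dN-S\ge dN/2$. If $N>T/2$, there is only one period, $M$ is constant, and the left side equals $dN$. In both cases $H_2(\bar e)\ge1/2$, so $\bar e\ge1/10$. Hence $\mathbb E\mu\ge1/10$.

(b) *A family of exact orbits.* Put $\theta_k=\pi(2k+1)/N$ for $0\le k<N/2$. The sequences $\sqrt{2/N}\cos\theta_kt$ and $\sqrt{2/N}\sin\theta_kt$, for $1\le t\le N$, form an orthonormal basis of $\mathbb R^N$.

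Split the frequencies into $N/d$ groups of size $d/2$. For group $l$, collect its $d$ basis functions in a vector $\phi_l(t)\in\mathbb R^d$. Let $\Phi_l$ be the $N\times d$ matrix with rows $\phi_l(1),\dots,\phi_l(N)$. Then

$$\|\phi_l(t)\|^2=d/N,\qquad\phi_l(t+N)=-\phi_l(t),\qquad\phi_l(t+1)=A_l\phi_l(t),$$

where $A_l$ is a direct sum of planar rotations. For any orthogonal $Q$, the unit vectors $z_t=\sqrt{N/d}\,Q\phi_l(t)$ form an orbit of $QA_lQ^\top$. So $P(z)=0$.

(c) *One of these orbits has a large gain.* Define $Z\in\mathbb R^{d\times N}$ by $Z_{a,i}=Y_{a,i}\,J^{-1}\sum_{j=0}^{J-1}\delta_{jN+i,a}$. The product $y_{t,a}z_{t,a}$ has period $N$, so

$$R(T)\ge-\sum_tf_t(z_t)=\frac{J\sqrt N}{d}\,\langle Z\Phi_l,Q\rangle.$$

The maximum of $\langle Z\Phi_l,Q\rangle$ over $Q$ is the nuclear norm $\|Z\Phi_l\|_*$. With $\Sigma=\sum_l\|Y\Phi_l\|$, we have

$$\mu\,dN=\langle Z,Y\rangle=\sum_l\langle Z\Phi_l,Y\Phi_l\rangle\le\Sigma\,\max_l\|Z\Phi_l\|_*.$$

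Thus $\max_zR(T)\ge JN^{3/2}\mu/\Sigma$.

By Jensen's inequality, $\mathbb E\|Y\Phi_l\|$ is at most $\sqrt{\pi/2}$ times its value when $Y$ has standard Gaussian entries. In that case $Y\Phi_l$ is a standard Gaussian $d\times d$ matrix, whose expected norm is at most $2\sqrt d$ [17]. Hence $\mathbb E\Sigma\le3N/\sqrt d$. By Cauchy–Schwarz and $\sqrt\mu\ge\mu$,

$$\mathbb E\frac\mu\Sigma\ge\frac{(\mathbb E\sqrt\mu)^2}{\mathbb E\Sigma}\ge\frac{\sqrt d}{300N}.$$

Since $JN\ge T/2$, this proves (5). ∎

### 3.6 Proof of Theorem 1

(a) If $S<q$, a constant action already meets the bound. Otherwise run Algorithm 1 with $N$ the largest power of two not exceeding $\min\{T,S/q\}$. Its state fits in $Nq\le S$ bits. There are at most $2T/N$ epochs, so (4) and Cauchy–Schwarz give

$$R(T)\le c\ln^2(dT)\sqrt{2T\big(2Td/N+P(z)\big)}.$$

It remains to note that $T\sqrt{d/N}=O\big(\sqrt{dT}+dT\sqrt{\ln(dT)/S}\big)$.

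(b) Use only the first $d'=2\lfloor\min\{d,T\}/2\rfloor$ coordinates. Let $N$ be the smaller of two numbers: the largest multiple of $d'$ not exceeding $T$, and the least multiple of $d'$ that is at least $2S/d'$. Lemma 5 applies, and $N\le\min\{T,d'+2S/d'\}$. This gives a lower bound of order $\min\{T,\sqrt{dT}+dT/\sqrt S\}$.

The dependence on $P$ is the standard bound of [5]. Let $f_t(x)$ be the first coordinate of $x$ times an independent random sign. Cut time into $k=\min\{T,1+\lfloor P/2\rfloor\}$ nearly equal intervals, and take the best constant comparator on each. Then $P(z)\le2(k-1)\le P$, and Khintchine's inequality gives

$$\mathbb E R(T)\ge c'\min\{T,\sqrt{T(1+P)}\}.\tag{6}$$

Use whichever adversary gives more. Against a deterministic algorithm, fix the adversary's best random choice and simulate the game beforehand. ∎

### 3.7 Remark 1

Part (b) allows unlimited computation, but part (a) does not need it. A round of Algorithm 1 uses one projection and at most $4N$ Hermitian matrix exponentials, each of order at most $d+N$.

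# Oblivious Adversary Case

## 1 Introduction

We now fix the costs before the learner tosses its coins. The learner can then test frequencies without the adversary reacting. This changes the trade-off, but regret $O(\sqrt T)$ still needs memory linear in $T$. Below, $c_d$ denotes constants that depend only on $d$, possibly exponentially.

**Theorem 2.** *Let $d,T\ge2$, and take the assumptions of the first part, with costs fixed in advance.*

*(a) Let $C$ be the unit ball, $S\ge1$ and $0\le P\le T$. For every randomised algorithm with memory $S$, there are linear costs and comparators with $P(z)\le P$ such that*

$$\boxed{\mathbb E R(T)\ge c'\big(\sqrt{T(1+P)}+T^{3/4}S^{-1/4}\big)}$$

*(b) Let $r=\lfloor d/2\rfloor$ and $c_d\ln^5T\le S\le T$. There is a randomised algorithm with memory $S$, which evaluates $f_t$ and $f_t'$ at several points per round, such that for all $z\in C^T$,*

$$\boxed{\mathbb E R(T)\le c_d\ln^3T\,\Big(\sqrt{T(1+P(z))}+T\,(ST)^{-1/(2r+2)}\Big)}$$

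*For $d\in\{2,3\}$, the two bounds agree up to logarithms.*

The lower bound places a hide-and-seek problem, in the sense of [18], in the Fourier coefficients of the gradients. The upper bound takes three ideas from [10, 11]: keep a small pool of randomly sampled experts, analyse what would have happened had the best one been sampled, and improve a weak guarantee by repetition.

## 2 Lemmas and Proofs

### 2.1 Lemma 6

*On the unit ball, every algorithm with memory $S$ has expected regret at least $c'T^{3/4}S^{-1/4}$ against an orbit of a planar rotation, for some fixed linear costs.*

Together with (6), this proves Theorem 2(a).

**Proof:**

Use two coordinates and identify them with $\mathbb C$, keeping the real inner product. We construct random costs that do not depend on the learner's coins, so we may fix those coins.

Take $J=\lfloor T/L\rfloor$ blocks of length $L\ge2$, and put $\omega=e^{2\pi i/L}$. Under a reference law $\mathbb P_0$, let the $\xi_t$ be independent standard Gaussian vectors in $\mathbb R^2$. Set $f_t(x)=-\langle\xi_t/|\xi_t|,x\rangle$ inside the blocks and $f_t=0$ afterwards. For $0\le k<L$, define

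$$s_{j,k}=\operatorname{sign}\sum_{t\in\text{block }j}\langle\xi_t,\omega^{kt}\rangle.$$

Distinct frequencies are orthogonal, so under $\mathbb P_0$ these are independent uniform signs.

Draw $k$ and $\sigma\in\{\pm1\}$ uniformly. Then draw the costs from the law $\mathbb P_{k,\sigma}$ with density $\prod_j(1+\sigma s_{j,k}/2)$ relative to $\mathbb P_0$. The blocks remain independent under $\mathbb P_{k,\sigma}$. The comparator is $z_t=\sigma\omega^{kt}$.

(a) *The comparator's gain.* For $t$ in block $j$, put $\alpha=\langle\xi_t,\omega^{kt}\rangle$. Then

$$\mathbb E_0[s_{j,k}\mid\xi_t]=\operatorname{sign}(\alpha)\Pr\big(|\mathcal N(0,L-1)|<|\alpha|\big).$$

This has the sign of $\alpha$. Keeping only the event $1\le|\alpha|\le|\xi_t|\le2$, we obtain

$$-\mathbb E_{k,\sigma}f_t(z_t)=\tfrac12\,\mathbb E_0\big[s_{j,k}\,\alpha/|\xi_t|\big]\ge c_0/\sqrt L$$

for an absolute constant $c_0\in(0,1)$.

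(b) *What the state retains.* Let $M_j$ be the state at the start of block $j$. Under each law, these states form a Markov chain. The ratio of the transition probabilities under $\mathbb P_{k,\sigma}$ and $\mathbb P_0$ is $1+\sigma\mu_{j,k}/2$, where $\mu_{j,k}=\mathbb E_0[s_{j,k}\mid M_j,M_{j+1}]$.

Pinsker's inequality and the independence of the signs give

$$\sum_k\mathbb E_0\mu_{j,k}^2\le2\sum_kI_0(s_{j,k};M_{j+1}\mid M_j)\le2S\ln2,$$

where $I_0$ is mutual information under $\mathbb P_0$, in nats. Consider the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_{k,\sigma})$ between the laws of the chain. Its average over $k$ and $\sigma$ is

$$\frac1L\sum_{j,k}\mathbb E_0\Big[-\tfrac12\ln(1-\mu_{j,k}^2/4)\Big]\le\frac1{6L}\sum_{j,k}\mathbb E_0\mu_{j,k}^2\le\frac{TS}{L^2}.$$

By Pinsker's inequality again, the average total variation distance between the two laws of any $M_j$ is at most $\sqrt{TS}/L$.

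(c) *The learner's gain.* Let $W_j=-\sum_{t\in\text{block }j}f_t(x_t)$. Under $\mathbb P_0$ and given $M_j$, this is a martingale sum with mean zero and second moment at most $L$. Hence

$$\mathbb E_{k,\sigma}[W_j\mid M_j]=\tfrac\sigma2\,\mathbb E_0[W_js_{j,k}\mid M_j],$$

which has absolute value at most $\sqrt L/2$. If $M_j$ had its law under $\mathbb P_0$, the average over $\sigma$ would vanish. By (b), the learner's expected gain in the block is therefore at most $\sqrt L\cdot\sqrt{TS}/L$.

Choose $L=\lceil2\sqrt{TS}/c_0\rceil$. If $L\le T$, the expected regret is at least $Jc_0\sqrt L/2\ge c_0T/(4\sqrt L)$, as required. Averaging gives fixed costs and a fixed comparator with this regret. If $L>T$, then $S=\Omega(T)$, and (6) with $P=0$ suffices. ∎

### 2.2 Lemma 7

For the upper bound, pad $T$ to a power of two. For each power of two $L\le T$, cut time into consecutive blocks of length $L$.

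Let $\mathcal K_L$ be the set of lists $\kappa=(\theta_1,\dots,\theta_d)$ of multiples of $\pi/L$ in $[-\pi,\pi]$ that consist of at most $r$ pairs $\pm\theta$, with all other entries in $\{0,\pi\}$. Then $|\mathcal K_L|\le c_dL^r$.

*Expert $\kappa$* is the following deterministic procedure.

- It keeps $y=(y_1,\dots,y_d)$ in the unit ball of $(\mathbb C^d)^d$, and resets it to zero at the start of each block.
- It proposes $u_t=\operatorname{Re}\sum_ke^{i\theta_kt}y_k$, and obtains an action $x_t^\kappa$ and a vector $h_t$ from Lemma 1.
- It takes a projected gradient step of size $L^{-1/2}$ on the linear function $y\mapsto\langle h_t,u_t\rangle$. It then rounds each real coordinate towards zero to a multiple of $T^{-2}$.

*For every $z\in C^T$, there are numbers $p_t\ge0$ with $\sum_tp_t\le3^d(1+P(z))$ and experts $\kappa_L^*\in\mathcal K_L$ with the following property. On every block $I$ of length $L$, writing $p_I=\sum_{t\in I}p_t$,*

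$$\sum_{t\in I}\big(f_t(x_t^{\kappa_L^*})-f_t(z_t)\big)\le c_d\sqrt L\,(1+p_I).\tag{7}$$

**Proof:**

Let $A$ attain $P=P(z)$. Choose an orthonormal basis $q_1,\dots,q_d$ of $\mathbb C^d$ in which $A$ is an upper triangular matrix $B$. Order its diagonal entries $\lambda_k=|\lambda_k|e^{i\theta_k}$ so that $|\lambda_1|\ge\dots\ge|\lambda_d|$.

For $k<l$, the principal submatrix $D$ of $B$ on $\{k,l\}$ has norm at most 1. From $\det(I-D^*D)\ge0$ we get

$$|B_{kl}|^2\le(1-|\lambda_k|^2)(1-|\lambda_l|^2),\qquad\text{so}\qquad|B_{kl}|\le2(1-|\lambda_l|).$$

Write $z_t=\sum_k\zeta_{k,t}q_k$, and put $E_k=(1-|\lambda_k|)\sum_{t<T}|\zeta_{k,t}|$. Then

$$\sum_{t<T}|\zeta_{k,t+1}-\lambda_k\zeta_{k,t}|\le P+2\sum_{l>k}E_l.$$

Telescoping $|\zeta_{k,t}|$ gives $E_k\le1+P+2\sum_{l>k}E_l$. By downward induction, the right side is at most $3^{d-k}(1+P)$. Therefore

$$\sum_{t<T}|\zeta_{k,t+1}-e^{i\theta_k}\zeta_{k,t}|\le E_k+P+2\sum_{l>k}E_l\le2\cdot3^{d-k}(1+P).$$

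Set $w_t=(e^{-i\theta_kt}\zeta_{k,t}q_k)_k$ and $p_t=\|w_{t+1}-w_t\|$, with $p_T=0$. Then $\|w_t\|\le1$, $z_t=\sum_ke^{i\theta_kt}w_{k,t}$ and $\sum_tp_t\le3^d(1+P)$.

Round the angles towards zero to multiples of $\pi/L$. Since $A$ is real, this gives a list $\kappa_L^*\in\mathcal K_L$. Define $\bar w_t$ like $w_t$, using the rounded angles. Its path length in $I$ is at most $p_I+\pi$.

The expert's gradients have norm at most $\sqrt d$. Its iterates $y^{(t)}$ therefore satisfy the gradient descent inequality of [19], with an extra term for rounding:

$$\frac2{\sqrt L}\langle h_t,u_t-z_t\rangle\le\|y^{(t)}-\bar w_t\|^2-\|y^{(t+1)}-\bar w_t\|^2+\frac dL+\frac{c_d}{T^2}.$$

Summed over $I$, the right side is at most $4+4(p_I+\pi)+d+c_d$. Now apply (1). ∎

### 2.3 Lemma 8

We search for a good expert with a knockout tournament. Suppose there are $n$ experts and $J$ blocks, where $J$ is a power of two. Expert $\kappa$ has a reward $v_\kappa(j)\in[0,\bar v]$ in block $j$, fixed in advance.

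- Before block $j$, entrant $j$ joins with score zero and an independent, uniformly random label $\kappa_j$.
- After each block, every live entrant adds the reward of its label to its score.
- When a dyadic interval of two or more blocks ends, the survivors of its two halves meet, and the one with the lower score is deleted. Shorter intervals are settled first, and ties favour the earlier entrant.

At most $1+\log_2J$ entrants are live at once.

*Let $v^+(j)$ be the largest reward of a live entrant in block $j$. For every expert $\kappa^*$,*

$$\sum_jv_{\kappa^*}(j)\le\log_2J\cdot\mathbb E\sum_jv^+(j)+n\bar v.\tag{8}$$

**Proof:**

For each $j$, consider the modified run in which $\kappa_j$ is replaced by $\kappa^*$ and all other labels are kept.

Suppose entrant $j$ is deleted in this run at the dyadic interval $D$. Its opponent is the survivor of the half of $D$ that does not contain $j$. That survivor and its score depend only on the labels drawn in that half, so they are the same in the true run. Hence, in the true run,

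$$\sum_{j'\in D,\ j'\ge j}v_{\kappa^*}(j')\le\sum_{j'\in D}v^+(j').$$

Apply this to the earliest $j$ whose modified run deletes it at $D$. It shows that the rewards $v_{\kappa^*}(j)$ of all such $j$ sum to at most $\sum_{j'\in D}v^+(j')$. Each block lies in $\log_2J$ intervals $D$, which gives the first term of (8).

Let $\mathcal E_j$ be the event that $j$ wins its modified run. This event is independent of $\kappa_j$. If it occurs and $\kappa_j=\kappa^*$, then $j$ wins the true run. The true run has one winner, so $\sum_j\Pr(\mathcal E_j)/n\le1$. These indices therefore contribute at most $n\bar v$ in expectation. ∎

### 2.4 Lemma 9

A *layer* receives baseline actions $x_t$ and returns improved actions $x_t'$. Fix an integer $1\le s\le T$. Put $\ell=1+\log_2T$ and $\gamma=c_d+3+16\ln T$, with $c_d$ from (7).

**Algorithm 2: One layer**

**Initialize:** Draw $L$ uniformly from $\{1,2,4,\dots,T\}$, and set $\rho=1/(4\sqrt L)$. Split $\mathcal K_L$ into at most $s$ groups of size at most $\lceil|\mathcal K_L|/s\rceil$. Run one tournament for each group.

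**for** each block $I$ of length $L$ **do**

1. Run the expert of every live entrant. Once $f_t$ is known, let $\Delta_{t,\kappa}$ be $f_t(x_t)-f_t(x_t^\kappa)$ rounded down to a multiple of $1/T$.
2. In round $t$, return the weighted average $x_t'$ of the baseline and the live entrants. The baseline has weight 1, and an entrant with label $\kappa$ has weight $T^{-4}\exp\sum_{t'\in I,\,t'<t}(\rho\Delta_{t',\kappa}-4\rho^2)$.
3. At the end of the block, award

$$v_\kappa(I)=\min\Big\{\lceil\gamma\sqrt L\rceil,\ \Big\lfloor\Big[\sum_{t\in I}\Delta_{t,\kappa}-\sqrt L\,(1+16\ln T)\Big]^+\Big\rfloor\Big\}.$$

The uneven weights protect the baseline, in the spirit of [20].

*Fix the baseline actions, and let $R$ and $R'$ be the regrets of $x_t$ and $x_t'$ against $z$. For any power of two $L_*\le T$,*

$$\mathbb E R'\le R-\frac{R-B}{\ell^2}+\frac4T,\qquad B=c_d\,\gamma\Big(\frac T{\sqrt{L_*}}+\sqrt{L_*}\,(1+P(z))+\frac{L_*^{r+1/2}}s\Big).\tag{9}$$

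**Proof:**

(a) *The layer collects the best live reward.* Let $W_t$ be the total weight. Since $|\Delta|\le2$, we have $e^{\rho\Delta-4\rho^2}\le1+\rho\Delta$. Convexity of $f_t$ then gives

$$\ln(W_{t+1}/W_t)\le\rho\big(f_t(x_t)-f_t(x_t')\big).$$

At most $s\ell\le T^2$ entrants are live, so each block starts with total weight at most $1+T^{-2}$. Its final total weight is at least 1, and at least the weight of any entrant. Hence

$$\sum_{t\in I}\big(f_t(x_t)-f_t(x_t')\big)\ge\max_{\kappa\text{ live}}v_\kappa(I)-4\sqrt L/T^2.$$

Let $D_L\ge0$ be the expected sum of these maxima when scale $L$ is drawn. Averaging over the scale,

$$\mathbb E R'\le R-\frac1\ell\sum_LD_L+\frac4T.\tag{10}$$

(b) *Large regret is visible at some scale.* Let $R_I$ be the baseline's regret on a block $I$, and put

$$e(I)=\big[R_I-\gamma\sqrt{|I|}\,(1+p_I)\big]^+.$$

By (7) and the choice of $\gamma$, every block of length $L$ satisfies

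$$v_{\kappa_L^*}(I)\ge\min\{e(I),\gamma\sqrt L\}.$$

Let $I'$ and $I''$ be the halves of $I$. Since $\sqrt{L/2}\,(2+p_I)\le\sqrt L\,(1+p_I)+\sqrt L$, we have $e(I)\le e(I')+e(I'')+\gamma\sqrt L$. Combining the two inequalities,

$$e(I)\le e(I')+e(I'')+v_{\kappa_L^*}(I).$$

Blocks of length 1 have $e(I)=0$. Induction over the scales therefore gives

$$R\le\sum_{|I|=L_*}\gamma\sqrt{L_*}\,(1+p_I)+\sum_{L\le L_*}\ \sum_{|I|=L}v_{\kappa_L^*}(I).$$

(c) *The tournaments find it.* The experts are deterministic and restart in every block. Their rewards thus depend only on the costs and the baseline. Lemma 8, applied to the group containing $\kappa_L^*$, gives

$$\sum_{|I|=L}v_{\kappa_L^*}(I)\le\ell D_L+\lceil\gamma\sqrt L\rceil\,\lceil c_dL^r/s\rceil.$$

Summing over $L\le L_*$ yields $R\le B+\ell\sum_LD_L$. Substituting in (10) proves (9). ∎

### 2.5 Proof of Theorem 2(b)

Start from a constant action and stack $\ell^3$ layers with independent coins. Each layer takes the output of the previous one as its baseline, and we play the last output. The costs are fixed, so each baseline is independent of the coins of the layer that receives it.

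By (9), each layer multiplies any positive excess of the expected regret over $B+4\ell^2/T$ by at most $1-\ell^{-2}$. The initial regret is at most $2T$, and $(1-\ell^{-2})^{\ell^3}\le1/T$. Thus

$$\mathbb E R(T)\le B+4\ell^2/T+2.$$

We may assume $1+P(z)\le T$. Take $L_*$ to be the largest power of two not exceeding $\min\{T/(1+P(z)),(sT)^{1/(r+1)}\}$. This choice is used only in the analysis, and it gives

$$B\le c_d\ln T\,\big(\sqrt{T(1+P(z))}+T(sT)^{-1/(2r+2)}\big).$$

Each entrant stores a label, an integer score, a rounded iterate and a running sum of the $\Delta_{t,\kappa}$. This takes $c_d\ln T$ bits, and there are at most $s\ell^4$ live entrants in all. Taking $s=\lfloor S/(c_d\ln^5T)\rfloor$ completes the proof. ∎

### 2.6 Remark 2

In the plane, with $P=0$ and sufficient polylogarithmic memory, the optimal regret is $T^{1/2}$ when $A$ is known. When $A$ is unknown, it is $T^{3/4}$ for randomised algorithms against fixed costs, and $T$ for deterministic algorithms. All three statements hold up to logarithms. For $d\ge4$ the exponents in Theorem 2 differ, and we have not determined the true one.

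# No Constraint Violation and the Distributed Case

## 1 Introduction

We return to the constraints of [1, 2]. A vector $g$ of $m$ convex functions is known in advance, and a perturbation $b_t\in\mathbb R^m$ is revealed after each action. The violation up to time $t$ is

$$V(t)=\Big\|\Big[\sum_{s=1}^t\big(g(x_s)+b_s\big)\Big]^+\Big\|.$$

In [1], following [21], violation is removed by tightening the constraints. We instead keep a count of violations and repay them in separate rounds. This needs little memory and preserves both regret rates.

## 2 Analysis

**Bounded constraints** We have $|g^j(x)+b_t^j|\le G$ on $C$, and each $g^j$ has a subgradient of norm at most $K$ at every point of $C$. The subgradient bound is not assumed in [1].

**Slater's condition** Some $\hat x\in C$ satisfies $g(\hat x)+b_t\le-\eta\mathbf 1$ for all $t$. The learner knows $G$, $K$ and $\eta>0$, but not $\hat x$. Note that $\eta\le G$.

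### 2.1 Lemma 10

*Take the algorithm of Theorem 1(a) or 2(b), and let $B(z)$ be its regret bound. With $O(m\ln(2G/\eta)+\ln T)$ further bits, it can be modified so that*

$$\boxed{V(t)=0\ \text{ for all }t\ge\lceil8G/\eta\rceil,\qquad R(T)\le\Big(1+\frac{4K}\eta\Big)B(z)+\frac{20G}\eta}$$

*for every $z\in C^T$ with $g(z_t)+b_t\le0$ in each round. In the case of Theorem 2(b), the perturbations are also fixed in advance and the regret bound holds in expectation.*

**Proof:**

Let $\chi_t(x)=[\max_j(g^j(x)+b_t^j)]^+$. Run the base algorithm in every round on the cost $(f_t+4\chi_t/\eta)/(1+4K/\eta)$, and call its actions $\tilde x_t$.

Fix $x^\circ\in C$ and set $\beta_0=-g(x^\circ)-G\mathbf 1$, so that $\beta_0\le b_t\le\beta_0+2G\mathbf 1$. Let $\beta_t$ be the least vector in $\beta_0+\frac\eta2\mathbb Z^m$ that dominates both $\beta_{t-1}$ and $b_t$. Then $g(\hat x)+\beta_t\le-\frac\eta2\mathbf 1$ for all $t\ge0$.

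Start a counter at $Q_1=4G$ and proceed as follows.

- If $Q_t>0$, *repay*: play any $x_t\in C$ with $g(x_t)+\beta_{t-1}\le-\frac\eta2\mathbf 1$, and subtract $\eta/2$ from the counter.
- Otherwise play $x_t=\tilde x_t$. Add $\chi_t(\tilde x_t)$, rounded up to a multiple of $\eta/(2T)$, to the counter.

Storing $\beta_t$ and $Q_t$ takes the stated number of bits. In both kinds of round,

$$g^j(x_t)+b_t^j\le(Q_{t+1}-Q_t)+(\beta_t^j-\beta_{t-1}^j).$$

The counter is non-positive after $\lceil8G/\eta\rceil$ rounds and never again exceeds $G+\eta/2$. From then on,

$$\sum_{s\le t}\big(g^j(x_s)+b_s^j\big)\le\Big(G+\frac\eta2-4G\Big)+\Big(2G+\frac\eta2\Big)\le0.$$

The counter also stays above $-\eta/2$. The number of repayments is therefore at most $10G/\eta+(2/\eta)\sum_t\chi_t(\tilde x_t)$. Each raises the cost by at most 2, so

$$\sum_tf_t(x_t)\le\sum_t\Big(f_t(\tilde x_t)+\frac4\eta\chi_t(\tilde x_t)\Big)+\frac{20G}\eta.$$

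Since $\chi_t(z_t)=0$, the bound for the base algorithm gives the result. ∎

### 2.2 Lemma 11

*Let $n$ agents play $x_{i,t}$ in the unit ball, with the network regret of [1],*

$$\frac1n\sum_{i=1}^n\sum_{t=1}^Tf_t(x_{i,t})-\sum_{t=1}^Tf_t(z_t).$$

*Let $S$ count all bits carried between rounds by the agents and their links. Then the lower bounds of Theorems 1(b) and 2(a) hold on every graph, however much the agents communicate inside a round.*

**Proof:**

Give all agents the same linear cost and constraints that always hold strictly. The network regret is then the regret of the average action $\frac1n\sum_ix_{i,t}$. This average is produced by a single algorithm with memory $S$. ∎

### 2.3 Remark 3

Fix $n$, $m$ and $d\ge2$. Consider any deterministic scheme in which each agent stores a fixed number of vectors and matrices at $O(\log T)$ bits per entry. This covers primal–dual consensus updates like those of [1], even if each agent also maintains an estimate of $A$. By Lemma 11, its worst-case regret against exact orbits of unknown orthogonal dynamics is $\Omega(T/\sqrt{\log T})$. Algorithms of this size therefore cannot dispense with prior knowledge of the dynamics and still have regret $O(T^{1-\epsilon})$ against these orbits, for any $\epsilon>0$.
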